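# Look-Ahead in Place of Centering: An Improved Iteration Bound for Primal-Dual Affine Scaling in Linear and Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual affine scaling algorithm of Monteiro, Adler and Resende has no centering term. Its best known bound from a well-centered start is $O(nL^2)$ iterations, where $n$ is the number of variables and $L$ is the input size. We ask what happens when the same direction is computed at a point extrapolated from the last two iterates. For linear and convex quadratic programs with a well-centered start, we show that a fixed-step algorithm of this kind takes $O\big((\sqrt n L+n^{1/3}L^{4/3})\log (nL)\big)$ iterations. It solves one affine scaling system per iteration and computes neither a centering direction nor a higher derivative of the barrier path. Extrapolating from $O(\log L)$ iterates gives $O(\sqrt n L\log L\log (nL))$ iterations.

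## 1. Introduction

Primal-dual interior point algorithms have to keep the products $x_iz_i$ from becoming too unequal. Three ways of doing so are relevant here:

- (a) Centering. The path following algorithms of Kojima, Mizuno and Yoshise [6] and of Monteiro and Adler [9] aim each step at the central path and take $O(\sqrt nL)$ iterations. The Dikin-type direction of Jansen, Roos and Terlaky [5] has a centering effect built into its right hand side and gives $O(nL)$ iterations.
- (b) Very short steps. Monteiro, Adler and Resende [10] use only the affine scaling direction, with a step so small that the accumulated loss of centrality is harmless. They obtain $O(nL^2)$ iterations.
- (c) Higher derivatives. The same authors use $r$ derivatives of the weighted barrier path and obtain $O((\sqrt nL)^{1+1/r})$ iterations. When $r$ is of order $\log (nL)$, this becomes $O(\sqrt nL)$; see also Potra [12].

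Other step size rules for the affine scaling direction were analyzed by Mizuno and Nagasawa [8], Tunçel [13] and Potra [12]. To our knowledge, no published bound for an algorithm using only this direction improves on $O(nL^2)$.

The analyses in (b) and (c) add up the absolute values of the errors made in each step. This paper asks whether the errors can instead be given a favorable sign, by changing the point at which the direction is computed. We show that they can. We compute the direction at a point extrapolated from the last $q+1$ iterates, and add a small momentum term that makes an underlying identity exact. From a well-centered start, the resulting algorithm takes

$$O\Big(\sqrt nL\,\big[1+(L/\sqrt n)^{1/(2q+1)}\big]\log (nL)\Big)$$

iterations for each fixed $q\ge1$.

The case $q=1$ is the main point. Two iterates carry only second order information, which suggests the bound $O(n^{3/4}L^{3/2})$ of (c) with $r=2$. Yet the dependence on $n$ is $\sqrt n\log n$, which is better than (c) gives for any fixed $r$. In particular, for $1\le\Lambda\le\sqrt n$, the duality gap is reduced by a factor $\exp(\Lambda)$ in $O(\sqrt n\Lambda\log n)$ iterations. This is within one logarithm of the algorithms that center.

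Several ingredients come from other fields. Evaluating a vector field at an extrapolated point is the idea of Popov [11] and Malitsky [7] for saddle point problems and variational inequalities. After rescaling, our iteration is a one-leg method in the sense of Dahlquist [2]. Using analyticity to obtain exponentially small errors is standard in the long-time analysis of numerical integrators [1], [3]. Lemma 4.4 is a discrete form of a classical interpolation inequality [4]. What is needed here, and is not supplied by the usual norm estimates, is a bound for each product $x_iz_i$ separately.

Section 2 explains why looking ahead helps. Section 3 states the algorithm and derives its complexity from one estimate on the products $x_iz_i$. Section 4 proves that estimate, and section 5 contains some remarks.

## 2. Motivation

For a vector $x$, let $X=\mathrm{diag}(x)$, and let $e$ be the vector of ones. Absolute values and inequalities of vectors are taken componentwise. Consider the problem

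$$\text{(P)}\qquad \text{minimize } c^Tx+\tfrac12x^TQx\quad\text{subject to } Ax=b,\ x\ge0,$$

where $A$ is $m\times n$ and $Q$ is symmetric positive semi-definite. Linear programming is the case $Q=0$. The interior feasible solutions of (P) and its dual (D) form the set

$$W=\{w=(x,y,z);\ Ax=b,\ -Qx+A^Ty+z=c,\ x>0,\ z>0\},$$

and the duality gap at $w\in W$ is $x^Tz$.

**Assumptions 2.1:**

- (a) A point $w^0=(x^0,y^0,z^0)\in W$ is given.
- (b) $\mathrm{rank}(A)=m$.
- (c) The tolerance $\epsilon$ for the duality gap satisfies $0<\epsilon\le (x^0)^Tz^0/2$.

For a pair $p=(x,z)>0$, let $f(p)=XZe$ and $\nu(p)=e^Tf(p)/\min_if_i(p)$. Our bounds depend on

$$\nu=\nu(x^0,z^0)\ge n,\qquad \Lambda=\ln\big(2(x^0)^Tz^0/\epsilon\big)\ge1 .$$

On the central path $\nu=n$. We call the start *well-centered* if $\nu=O(n)$.

The affine scaling direction $\Delta w(w)=(\Delta x,\Delta y,\Delta z)$ of [10] is the solution of

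$$Z\Delta x+X\Delta z=XZe,\qquad A\Delta x=0,\qquad -Q\Delta x+A^T\Delta y+\Delta z=0. \tag{1}$$

It depends on $w$ only through $p=(x,z)$. It is defined for every $p>0$, feasible or not, and it is homogeneous of degree one in $p$. Define

$$g(p)=\tfrac12e-X^{-1}\Delta x,\qquad G(p)=\tfrac12p-(\Delta x,\Delta z)=\big(Xg(p),\,-Zg(p)\big), \tag{2}$$

where the last equality follows from the first equation of (1).

**Lemma 2.2:** *(a) For every $p>0$, we have $\sum_if_i(p)g_i(p)^2\le e^Tf(p)/4$.*

*(b) Let $\tilde p=p+(\tilde\xi,\tilde\zeta)>0$, let $h>0$, and let $d=(\xi,\zeta)=hG(\tilde p)$. Then*

$$f_i(p+d)-f_i(p)=\xi_i\zeta_i-\xi_i\tilde\zeta_i-\tilde\xi_i\zeta_i,\qquad \xi_i\zeta_i=-h^2f_i(\tilde p)g_i(\tilde p)^2. \tag{3}$$

**Proof:** By (1) and (2), $f_i(p)g_i(p)^2=x_iz_i/4-\Delta x_i\Delta z_i$. Since $\Delta x^T\Delta z=\Delta x^TQ\Delta x\ge0$, (a) follows. For (b), relation (2) at $\tilde p$ gives the second identity and also $(z_i+\tilde\zeta_i)\xi_i+(x_i+\tilde\xi_i)\zeta_i=0$. Substituting this into the expansion of $(x_i+\xi_i)(z_i+\zeta_i)$ gives the first. $\square$

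The algorithm of [10] sets $w^{k+1}=w^k-\alpha\Delta w(w^k)$. With $\rho=1-\alpha/2$ and $p^k=\rho^{-k}(x^k,z^k)$, this reads $p^{k+1}=p^k+(\alpha/\rho)G(p^k)$. It is the case $\tilde p=p$ of (3), so no rescaled product ever increases, and one of them may lose a fraction of order $\alpha^2\nu$ in a step. Since about $\Lambda/\alpha$ steps are needed, one is led to take $\alpha$ of order $1/(\nu\Lambda)$.

Suppose instead that we could take $\tilde p=p+\frac12(1+\eta)d$ with $\eta>0$. The change in (3) would then be $-\eta\xi_i\zeta_i\ge0$, and no product would decrease. This choice is implicit, because $d$ depends on $\tilde p$, so we predict $d$ from the previous steps.

In a given step, the prediction error may cost a product more than it gains. However, we will see that the cost is quadratic in the differences of the sequence of values of $g_i$, while the gain is quadratic in the values themselves. The cost can prevail over many steps only if this sequence oscillates rapidly, and we will show that any rapid oscillation has negligible amplitude.

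## 3. The Algorithm and Convergence Result

Fix an integer $q\ge1$. The step size $\alpha$ and the parameter $\eta$ are given by

$$J=q+40+\lceil\ln(\nu\Lambda^4)\rceil,\qquad M=(q+1)J,\qquad \theta=\tfrac12\min\Big\{\tfrac14,\ \big(\sqrt\nu/\Lambda\big)^{1/(2q+1)}\Big\},$$

$$\alpha=\frac{\theta}{640M\sqrt\nu},\qquad \eta=15(2\theta)^{2q}. \tag{4}$$

Let $\rho=1-\alpha/2$ and

$$\kappa_j=(-1)^{j+1}\binom{2q}{q+j}\Big/\binom{2q}{q}\quad(1\le j\le q),\qquad \tau=1+(1+\eta)\frac\alpha2\sum_{j=1}^q\kappa_j\rho^{j-1}.$$

The *look-ahead point* at iteration $k$ is

$$v^k=\frac1\tau\Big[w^k+(1+\eta)\sum_{j=1}^q\kappa_j\rho^{j-1}\big(w^{k-j+1}-\rho w^{k-j}\big)\Big]. \tag{5}$$

By the choice of $\tau$, it is an affine combination of $w^k,\dots,w^{k-q}$ with constant coefficients. For $q=1$ it is simply

$$v^k=w^k+\sigma(w^k-w^{k-1}),\qquad \sigma=(1+\eta)\rho/(2\tau). \tag{6}$$

**procedure** LookAheadAffine $(A,b,c,Q,\epsilon,w^0,q)$

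1. Set $k:=0$ and $w^{-j}:=w^0$ for $j=1,\dots,q$;
2. **do** $(x^k)^Tz^k>\epsilon\longrightarrow$
3. &emsp;Compute $v^k$ by (5) and $\Delta w(v^k)$ by (1);
4. &emsp;Set $w^{k+1}:=w^k+\frac\alpha2(v^k-w^k)-\alpha\Delta w(v^k)$;
5. &emsp;Set $k:=k+1$;
6. **od**;

**end** LookAheadAffine;

*Algorithm 3.1 - The Look-Ahead Affine Scaling Algorithm*

All the points $v^k$ and $w^k$ satisfy the linear equations that define $W$, so only their positivity is in question. In the analysis we ignore the stopping test and study the first $K=\lceil\Lambda/\alpha\rceil$ iterations.

For $k\ge-q$, let $p^k=\rho^{-k}(x^k,z^k)$ and $d^k=p^{k+1}-p^k$. For $k\ge0$, let $\tilde p^k$ be $\tau\rho^{-k}$ times the $(x,z)$ part of $v^k$. Line 4 says that $w^{k+1}-\rho w^k=\alpha(v^k/2-\Delta w(v^k))$. By homogeneity, the iteration becomes

$$\tilde p^k=p^k+(1+\eta)\sum_{j=1}^q\kappa_jd^{k-j},\qquad d^k=hG(\tilde p^k),\qquad\text{where } h=\frac{\alpha}{\rho\tau}. \tag{7}$$

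We record some consequences of (4). We have $\theta\le1/8$, $\eta<1$ and $|\kappa_j|\le1$. Hence $|\tau-1|\le q\alpha\le1/100$ and $h\le2\alpha$. Since $1/\theta\le8\Lambda$ and $M\le J^2$,

$$K\le2\Lambda/\alpha\le(10240J^2)(\sqrt\nu\Lambda^2)\le\exp(J), \tag{8}$$

because each of the two factors is at most $\exp(J/2)$. Also,

$$\eta h^2K\le8\eta\alpha\Lambda=\frac{3(2\theta)^{2q+1}\Lambda}{32M\sqrt\nu}\le\frac1{18}. \tag{9}$$

Call an index $k\ge0$ *regular* if $w^k$ is defined, belongs to $W$, and

$$f(p^k)\ge\tfrac12f(p^0),\qquad e^Tf(p^k)\le2e^Tf(p^0). \tag{10}$$

For a regular index, $\nu(p^k)\le4\nu$. We also write

$$R_i(k_1,k_2)=h^2\sum_{k=k_1}^{k_2-1}f_i(\tilde p^k)\,g_i(\tilde p^k)^2 .$$

The next theorem is the central estimate, and it is proved in section 4. Note that the lower bound in (b) does not depend on the number of steps.

**Theorem 3.2:** *Let $1\le N\le K$ and assume that $0,\dots,N-1$ are regular.*

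*(a) For $0\le k<N$, the points $v^k$ and $w^{k+1}$ belong to $W$, and*

$$|\tilde p^k-p^k|\le p^k/10,\qquad |f(p^{k+1})-f(p^k)|\le f(p^k)/(200M).$$

*(b) Let $M\le k_1<k_2\le N$. Suppose that for some $i$ and some $\lambda>0$ we have $\lambda/2\le f_i(p^k)\le\lambda$ whenever $k_1\le k<k_2$. Then*

$$-\frac\lambda{100}\ \le\ f_i(p^{k_2})-f_i(p^{k_1})\ \le\ 2\eta R_i(k_1,k_2)+\frac\lambda{100}.$$

**Corollary 3.3:** *The indices $0,\dots,K$ are regular.*

**Proof:** The index $0$ is regular. Assume that $0,\dots,N-1$ are regular, where $N\le K$. By (a) of theorem 3.2, $w^N\in W$. Fix $i$ and write $F_k=f_i(p^k)$. By (a) again, any $M$ or fewer consecutive steps change $F_k$ by at most one percent.

Suppose that $F_N<F_0/2$, and let $k_1$ be the largest index below $N$ with $F_{k_1}\ge3F_0/4$. Then $k_1\ge M$, and $F_0/2\le F_k\le F_0$ for $k_1\le k<N$. Part (b) with $\lambda=F_0$ gives $F_N\ge3F_0/4-F_0/100$, a contradiction. This proves the first inequality of (10).

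Now let $\lambda=F_{k_2}$ be the largest of $F_0,\dots,F_N$, and suppose that $\lambda>3F_0/2$. Let $k_1$ be the largest index below $k_2$ with $F_{k_1}\le3\lambda/4$. Again $k_1\ge M$, and $\lambda/2\le F_k\le\lambda$ for $k_1\le k<k_2$. Part (b) gives $\lambda/4\le2\eta R_i(k_1,k_2)+\lambda/100$, so $\lambda\le9\eta R_i(0,N)$. Thus in every case

$$f_i(p^N)\le\tfrac32f_i(p^0)+9\eta R_i(0,N).$$

By lemma 2.2(a), theorem 3.2(a) and (10),

$$\sum_iR_i(0,N)\le\frac{h^2}4\sum_{k<N}e^Tf(\tilde p^k)\le\frac{1.21}{2}\,h^2K\,e^Tf(p^0).$$

Summing over $i$ and using (9), we obtain the second inequality of (10). $\square$

**Corollary 3.4:** *Under assumptions 2.1, algorithm 3.1 keeps all its points in $W$ and stops after at most*

$$K=O\Big(q\,\big[q+\log(\nu\Lambda)\big]\,\sqrt\nu\,\Lambda\,\big[1+(\Lambda/\sqrt\nu)^{1/(2q+1)}\big]\Big)$$

*iterations, where the implied constant is absolute.*

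**Proof:** By corollary 3.3,

$$(x^K)^Tz^K=\rho^{2K}e^Tf(p^K)\le2\exp(-\alpha K)\,(x^0)^Tz^0\le\epsilon .$$

The order of $K$ follows from (4), and feasibility follows from theorem 3.2(a). $\square$

Suppose now that the data are integers of size $L$. It is known that (P) can be replaced by an augmented problem of size $O(L)$ with a known central point whose gap is $2^{O(L)}$. It is also known that exact solutions can be recovered in $O(n^3)$ operations from a point of $W$ whose gap is below a threshold $2^{-O(L)}$ (see [9], [10]). Taking $\Lambda=O(L)$ in corollary 3.4 gives the main result.

**Theorem 3.5:** *Assume that $\nu=O(n)$ and $(x^0)^Tz^0=2^{O(L)}$. Then algorithm 3.1 solves (P) and (D) in*

- *(a) $O\big((\sqrt nL+n^{1/3}L^{4/3})\log(nL)\big)$ iterations if $q=1$;*
- *(b) $O\big(\sqrt nL[1+(L/\sqrt n)^{1/(2q+1)}]\log(nL)\big)$ iterations for each fixed $q$;*
- *(c) $O\big(\sqrt nL\log L\log(nL)\big)$ iterations if $q=\lceil\ln(2\Lambda)\rceil$.*

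*Each iteration consists of one solution of system (1) and $O(qn)$ further arithmetic operations.*

## 4. Analysis of the Complementarity Products

In this section we prove theorem 3.2, and we assume its hypotheses throughout. Let

$$\delta=8\alpha\sqrt\nu=\frac{\theta}{80M}\le\frac1{640M}. \tag{11}$$

For real $p>0$, let $\mathcal B(p)=\{p'\in\mathbb C^{2n};\ |p'-p|\le p/10\}$. We first extend the direction to complex points.

**Lemma 4.1:** *The functions $g$ and $G$ are holomorphic on a neighborhood of $\mathcal B(p)$, and $|g_i|\le2\sqrt{\nu(p)}$ on $\mathcal B(p)$. In particular, if $k$ is regular, then*

$$h|g_i|\le\delta\quad\text{and}\quad h|G|\le1.1\,\delta p^k\qquad\text{on }\mathcal B(p^k). \tag{12}$$

**Proof:** Let $(x,z)\in\mathcal B(p)$. Then $|\arg(z_i/x_i)|\le2\arcsin(1/10)$, so $\mathrm{Re}(z_i/x_i)\ge0.98|z_i/x_i|$. The last two equations of (1) give $\Delta x^*\Delta z=\Delta x^*Q\Delta x\ge0$, where $*$ denotes the conjugate transpose. Multiply the first equation by $\Delta x^*X^{-1}$ and take real parts. With $u=X^{-1}\Delta x$, we obtain

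$$0.98\sum_i|x_iz_i||u_i|^2\le\sum_i|x_iz_i||u_i| .$$

For the homogeneous system the right hand side is zero. Then $\Delta x=0$, hence $\Delta z=0$, and $\Delta y=0$ by the rank assumption. So (1) is nonsingular and its solution is holomorphic.

By the Cauchy-Schwarz inequality, $\sum_i|x_iz_i||u_i|^2\le0.98^{-2}\sum_i|x_iz_i|$. Since $0.81f_i(p)\le|x_iz_i|\le1.21f_i(p)$, it follows that $|u_i|\le1.25\sqrt{\nu(p)}$, and the bound on $g_i=\frac12-u_i$ follows. Finally, (12) follows from (2), $h\le2\alpha$ and $\nu(p^k)\le4\nu$. $\square$

**Lemma 4.2:** *For $0\le k<N$, we have $\tilde p^k\in\mathcal B(p^k)$ and*

$$|d^{k-j}|\le2\delta p^k,\qquad j=0,\dots,q. \tag{13}$$

**Proof:** We show at the same time, by induction, that $|d^l|\le1.1\delta p^l$ for $-q\le l<N$. For $l<0$ this holds because $d^l=(\rho^{-1}-1)p^l$.

Assume it for all $l<k$. Then $p^{l+1}\ge(1-1.1\delta)p^l$ for these $l$, so (11) gives $p^{k-j}\le1.1p^k$ for $1\le j\le q$. This proves (13) for $j\ge1$. By (7), $|\tilde p^k-p^k|\le4q\delta p^k\le p^k/10$. Now (12) gives $|d^k|\le1.1\delta p^k$. $\square$

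Let $\nabla\phi_k=\phi_k-\phi_{k-1}$ denote the backward difference of a sequence. The next lemma says that the look-ahead points form a very smooth sequence.

**Lemma 4.3:** *Let $M\le k<N$ and $k_0=k-M$. Then $\tilde p^l\in\mathcal B(p^{k_0})$ for $k_0\le l\le k$. Let $\phi$ be holomorphic on a neighborhood of $\mathcal B(p^{k_0})$ with $|\phi|\le\Phi$ on $\mathcal B(p^{k_0})$, and put $\phi_l=\phi(\tilde p^l)$. Then*

$$|\nabla^j\phi_{k-j'}|\le\theta^j\Phi\qquad\text{whenever } j,j'\ge0,\ j+j'\le J .$$

**Proof:** We repeat the last $M$ steps with all increments multiplied by a complex number $t$, where $|t|\le2/\theta$. Put $d^l(t)=td^l$ for $k_0-q\le l<k_0$. For $k_0\le l\le k$, put

$$\tilde p^l(t)=p^{k_0}+\sum_{l'=k_0}^{l-1}d^{l'}(t)+(1+\eta)\sum_{j=1}^q\kappa_jd^{l-j}(t),\qquad d^l(t)=t\,hG(\tilde p^l(t)). \tag{14}$$

We claim that $\tilde p^l(t)\in\mathcal B(p^{k_0})$ and $|d^l(t)|\le(4\delta/\theta)p^{k_0}=p^{k_0}/(20M)$. For $l<k_0$ the bound on $d^l(t)$ follows from (13). If it holds for all indices below $l$, then

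$$|\tilde p^l(t)-p^{k_0}|\le\frac{M+2q}{20M}\,p^{k_0}\le\frac{p^{k_0}}{10},$$

and (12) gives the bound for $l$. Hence all these functions are well defined and holomorphic in $t$. By (7), $\tilde p^l(1)=\tilde p^l$, which proves the first assertion.

Next we prove the following statement by induction on $s$:

(∗) For $l\ge k_0+sq$, the coefficient of $t^s$ in $\tilde p^l(t)$ is a polynomial in $l$ of degree at most $s$.

It holds for $s=0$ because $\tilde p^l(0)=p^{k_0}$. Assume it for all orders up to $s$, and let $\psi$ be holomorphic near $p^{k_0}$. The coefficient of $t^s$ in $\psi(\tilde p^l(t))$ is a linear combination, independent of $l$, of products of coefficients of $\tilde p^l(t)$ whose orders add up to $s$. So (∗) holds at order $s$ for $\psi(\tilde p^l(t))$ as well.

Taking $\psi=G$, we find that the coefficient of $t^{s+1}$ in $d^l(t)$ is a polynomial of degree at most $s$ for $l\ge k_0+sq$. In (14), the first sum raises the degree by at most one and the second reaches back $q$ indices. This proves (∗) for $s+1$.

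Finally, consider the function $H(t)=\nabla^j\phi(\tilde p^{\,k-j'}(t))$, the differences being taken in the iteration index. It involves only indices $l\ge k-J=k_0+Jq$. The operator $\nabla^j$ annihilates polynomials of degree less than $j$, so by (∗) for $\psi=\phi$, the function $H$ vanishes to order at least $j$ at $t=0$. Moreover, $|H|\le2^j\Phi$ for $|t|\le2/\theta$. The Schwarz lemma gives $|H(1)|\le2^j\Phi(\theta/2)^j=\theta^j\Phi$. $\square$

Lemma 4.3 bounds differences in terms of the largest possible size of a sequence. The next lemma converts this into a bound in terms of its actual size.

**Lemma 4.4:** *Let $0<k_2-k_1\le\exp(J)$. Let $\gamma_k$ be a real sequence satisfying $|\nabla^j\gamma_k|\le\delta\theta^j$ for $k_1\le k<k_2$ and $0\le j\le J$, and also for $k=k_1-1$ and $0\le j<J$. Put $E_j=\sum_{k=k_1}^{k_2-1}(\nabla^j\gamma_k)^2$. Then*

$$E_j\le(2\theta)^{2j}(E_0+\delta),\qquad j=0,\dots,J .$$

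**Proof:** Let $1\le j<J$ and $a_k=\nabla^{j-1}\gamma_k$. Sum the identity

$$(\nabla a_k)^2=\nabla(a_k\nabla a_k)-a_{k-1}\nabla^2a_k$$

over $k_1\le k<k_2$. The first term telescopes to at most $2\delta^2\theta^{2j-1}$. The second term is at most $\delta^2\theta^{2j}$ for $k=k_1$, and we apply the Cauchy-Schwarz inequality to its remaining values. This gives

$$E_j\le\sqrt{E_{j-1}E_{j+1}}+3\delta^2\theta^{2j-1}.$$

Let $B=3J\delta^2/\theta$, so that $\delta^2\le B\le\delta$ by (11), and let $B_j=B\theta^{2j}\exp(j^2/J)$. Then

$$\sqrt{B_{j-1}B_{j+1}}=B_j\exp(1/J)\ge B_j+3\delta^2\theta^{2j-1}.$$

Consequently the positive numbers $\bar E_j=E_j+B_j$ satisfy

$$\bar E_j\le\sqrt{E_{j-1}E_{j+1}}+\sqrt{B_{j-1}B_{j+1}}\le\sqrt{\bar E_{j-1}\bar E_{j+1}} .$$

Thus $\ln\bar E_j$ is convex in $j$, and $\bar E_j\le\bar E_0(\bar E_J/\bar E_0)^{j/J}$. On the other hand,

$$\bar E_J\le(\delta^2+B)\exp(J)\,\theta^{2J}\le4^J\theta^{2J}B\le(2\theta)^{2J}\bar E_0 .$$

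Since $\bar E_0\le E_0+\delta$, the lemma follows. $\square$

**Proof (Theorem 3.2):** By lemma 4.2, $\tilde p^k$ and $p^{k+1}$ are positive for $0\le k<N$. Hence $v^k,w^{k+1}\in W$, and the first inequality of (a) holds.

Fix $i$. Write $(\tilde x_k,\tilde z_k)$ and $(\xi_k,\zeta_k)$ for the $i$-th pairs of components of $\tilde p^k$ and $d^k$. Put $F_k=f_i(p^k)$ and $\gamma_k=hg_i(\tilde p^k)$, so that $\xi_k=\tilde x_k\gamma_k$ and $\zeta_k=-\tilde z_k\gamma_k$ for $k\ge0$. By (3) and (7),

$$F_{k+1}-F_k=\xi_k\zeta_k-(1+\eta)\sum_{j=1}^q\kappa_j(\xi_k\zeta_{k-j}+\xi_{k-j}\zeta_k). \tag{15}$$

By (13),

$$|\xi_{k-l}\zeta_{k-l'}|\le4\delta^2F_k\qquad(0\le l,l'\le q). \tag{16}$$

Hence $|F_{k+1}-F_k|\le20q\delta^2F_k\le F_k/(200M)$. This completes the proof of (a).

To prove (b), we rewrite (15) as

$$F_{k+1}-F_k=\eta\,\tilde x_k\tilde z_k\gamma_k^2+(1+\eta)S_k,\qquad S_k=\xi_k\zeta_k-\sum_{j=1}^q\kappa_j(\xi_k\zeta_{k-j}+\xi_{k-j}\zeta_k). \tag{17}$$

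From now on, sums over $k$ run over $k_1\le k<k_2$. For these $k$ we have $0.4\lambda\le\tilde x_k\tilde z_k\le1.21\lambda$. So, with $E_j=\sum_k(\nabla^j\gamma_k)^2$,

$$R_i(k_1,k_2)=\sum_k\tilde x_k\tilde z_k\gamma_k^2\ge0.4\lambda E_0. \tag{18}$$

We first compare $S_k$ with

$$T_k=\binom{2q}q^{-1}(\nabla^q\xi_k)(\nabla^q\zeta_k)=\binom{2q}q^{-1}\sum_{l,l'=0}^q(-1)^{l+l'}\binom ql\binom q{l'}\xi_{k-l}\zeta_{k-l'} .$$

Increase both time indices of the $(l,l')$ term by $\min(l,l')$. By Vandermonde's identity $\sum_l\binom ql\binom q{l+j}=\binom{2q}{q+j}$, this turns $T_k$ into $S_k$. In the sum over $k$, each such shift adds or removes at most $2q$ products, each of absolute value at most $4\delta^2\lambda$ by (16). The absolute values of the coefficients in $T_k$ add up to $4^q/\binom{2q}q\le2q$. Therefore

$$\Big|\sum_k(S_k-T_k)\Big|\le16q^2\delta^2\lambda. \tag{19}$$

We next bound $T_k$. The product rule for differences gives

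$$\nabla^q\xi_k=\sum_{l=0}^q\binom ql(\nabla^{q-l}\tilde x_{k-l})(\nabla^l\gamma_k),$$

and the same formula with $\tilde z$ in place of $\tilde x$ gives $-\nabla^q\zeta_k$. Apply lemma 4.3 to the coordinate functions $x_i$ and $z_i$. The product of their maximum moduli on $\mathcal B(p^{k-M})$ is $1.21F_{k-M}$. This is at most $2\lambda$, because $0.81F_{k-M}\le\tilde x_k\tilde z_k\le1.21\lambda$. Using the Cauchy-Schwarz inequality and $\sum_l\binom ql^2=\binom{2q}q$, we obtain

$$|T_k|\le2\lambda\binom{2q}q^{-1}\Big(\sum_{l=0}^q\binom ql\theta^{q-l}|\nabla^l\gamma_k|\Big)^2\le2\lambda\sum_{l=0}^q\theta^{2(q-l)}(\nabla^l\gamma_k)^2 .$$

By (8), (12) and lemma 4.3 with $\phi=hg_i$, the sequence $\gamma_k$ satisfies the hypotheses of lemma 4.4. (For the index $k_1-1$, take $k=k_1$ and $j'=1$.) Hence

$$\sum_k|T_k|\le2\lambda\theta^{2q}(E_0+\delta)\sum_{l=0}^q4^l\le3\lambda(2\theta)^{2q}(E_0+\delta)=\frac{\eta\lambda}5(E_0+\delta). \tag{20}$$

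Since $\eta<1$, relations (18)-(20) and (11) give

$$(1+\eta)\Big|\sum_kS_k\Big|\le\eta R_i(k_1,k_2)+(\delta+32q^2\delta^2)\lambda\le\eta R_i(k_1,k_2)+\frac\lambda{100}.$$

By (17), $F_{k_2}-F_{k_1}=\eta R_i(k_1,k_2)+(1+\eta)\sum_kS_k$. Both inequalities of (b) follow. $\square$

## 5. Concluding Remarks

For $q=1$, the momentum term in line 4 can be removed by a change of variables. Let $\omega=\alpha\sigma/2$, with $\sigma$ as in (6), and let $\bar w^k=(w^k-\omega w^{k-1})/(1-\omega)$. This point lies on the segment from $w^k$ to $v^k$. It therefore belongs to $W$, and by theorem 3.2(a) its duality gap is at most twice that of $w^k$. Line 4 becomes

$$\bar w^{k+1}=\bar w^k-\frac\alpha{1-\omega}\,\Delta w(v^k).$$

For linear programming, this is an affine scaling algorithm in the general sense of [10, section 2]. Its scaling matrix $(Z^{-1}X)^{1/2}$ is taken at $v^k$ rather than at the current point.

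The matrices $A$ and $Q$ enter the proof of corollary 3.4 only through the nonsingularity of (1) and the inequality $\mathrm{Re}\,\Delta x^*\Delta z\ge0$. The corollary therefore holds, with the same proof, for monotone linear complementarity problems with a strictly feasible start.

Our results improve the upper bound for the first order direction without centering. They do not improve the $O(\sqrt nL)$ bound available with centering or with logarithmically many derivatives. From a badly centered start the bound grows like $\sqrt\nu$, up to a logarithm, so it need not be polynomial. The constants in (4) were chosen for ease of proof, and we make no claim about practical performance. We do not know whether the logarithm or the term $n^{1/3}L^{4/3}$ in theorem 3.5(a) is necessary.
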